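# Diophantine bounds on the degree of piecewise McCormick relaxations in enclosure computations for multiobjective quadratically constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we determine how much can be saved by choosing the number $r$ of equidistant intervals in a piecewise McCormick relaxation separately in different parts of the image space. For $k$ objectives, we consider analytic $(k-1)$-dimensional families of efficient solutions that satisfy the linear independence constraint qualification and on which the relevant variables obey no affine relation. The products in the Lagrangian define a signed graph, assumed to be fixed and nonempty. Let $\nu$ be the vertex cover number of its double cover. At almost every point of such a family, an enclosure of width $\varepsilon$ requires $r\ge\varepsilon^{-\nu/(2\nu+2)+o(1)}$. This exponent is attained if the solutions are sharp, i.e. unique and determined by their active constraints with strict complementarity. In contrast, any fixed nested sequence of relaxations requires $r$ of order $\varepsilon^{-1/2}$ on a positive portion of the family. For the spherical test problem, we show that the least total number of intervals, summed over all relaxed problems, has the exact order $\varepsilon^{-(k-1)-k/(2k+1)}$.

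**Keywords** Multiobjective optimization · Box enclosure · Piecewise McCormick relaxation · Lower bounds · Diophantine approximation

**Mathematics Subject Classification** 11J83 · 90C11 · 90C26 · 90C29

## 1 Introduction

The nondominated set of a multiobjective optimization problem can rarely be listed. One therefore covers it by an enclosure, a union of boxes of prescribed width $\varepsilon$ (cf. [6, 7]). For nonconvex mixed-integer quadratically constrained programs, Link and Volkwein [12] obtain the lower corners of these boxes from piecewise McCormick relaxations in which the range of each variable is cut into $r$ equal intervals. The number $r$ is called the *degree*, and it governs the size of the mixed-integer linear problems to be solved. The relaxation error is of order $r^{-2}$, which suggests degrees of order $\varepsilon^{-1/2}$. The central idea of [12] is to choose the degree separately for each search zone. The authors prove finite termination and record how often each degree is used, but they do not bound what this freedom can save.

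In this work, we show that the answer is arithmetic. The relaxation error vanishes on the grid lines. A degree $r$ is therefore unusually good for an efficient solution $x$ if suitable coordinates of $rx$ lie close to integers, and on the correct sides of them. The coordinates and sides are described by a signed graph with a cover number $\nu\ge1$ (Definition 3.3). We work on *patches*, which are analytic families of regular efficient solutions with a fixed nonempty signed graph and no affine relation among its variables (Definition 5.1). We obtain the following results.

- At almost every point of a patch, every choice of degrees must use $r\ge\varepsilon^{-\nu/(2\nu+2)+o(1)}$. At sharp solutions this is attained (Theorems 4.4 and 5.3). For a single bilinear term, the optimal degree is then $\varepsilon^{-1/3+o(1)}$. Without sharpness there may be no gain at all (Example 4.5).
- If the degrees come from a fixed nested sequence, such as $1,2,4,8,\dots$ in the experiments of [12], then order $\varepsilon^{-1/2}$ is necessary on a positive portion of every patch (Theorem 5.3).
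- If the patch is sharp, its signed graph is balanced and the relevant variables fill an open set, then no prescribed sequence of non-equidistant partitions has a better exponent (Proposition 5.4).
- For the one-sphere instance of the test problem in [12], we find the least total cost of an enclosure up to constant factors, for all cost functions $r^p$, $p>0$, except one (Theorem 6.4). For two objectives, the total number of intervals is of order $\varepsilon^{-7/5}$ with free degrees and $\varepsilon^{-3/2}$ with doubling.

The upper bounds show that relaxations of the stated degrees provide the required lower bound sets. They are not running time bounds for the algorithm of [12].

The quadratic convergence order of McCormick relaxations [14] is classical (cf. [4]). In [1], equidistant breakpoints are shown to minimize the average error for a given number of intervals. In [10, 15], breakpoints are placed according to the solution of the problem, a different kind of adaptivity to which our lower bounds do not apply. Vertex covers are a standard way of selecting the variables to be fixed or partitioned (cf. [8, 15]), and sign patterns govern the exactness of the unpartitioned relaxation (cf. [3]). Dirichlet's theorem is used in [5] to analyze upper bounds in polynomial optimization. To our knowledge, the best rate attainable by selecting the degree has not been determined before, even for a single objective. Our main external tool is the theorem of Kleinbock and Margulis [11]. Section 6 is related to Marklof's moments of smallest denominators [13] and uses arguments familiar from the study of rational points near curves (cf. [2]).

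The paper is structured as follows. Section 2 fixes the setting. In Sect. 3 we relate relaxation gaps to signed graphs, and in Sect. 4 we determine the optimal degree at a single solution. The consequences for enclosures are drawn in Sect. 5. Section 6 treats the sphere, and Sect. 7 concludes.

## 2 Notations and definitions

Inequalities between vectors are understood componentwise, and $e$ denotes the all-one vector. For $a\in\mathbb R$, let $\langle a\rangle$ be the distance from $a$ to $\mathbb Z$. For a vector $y$ we set $\langle y\rangle:=\max_i\langle y_i\rangle$. We write $A\lesssim A'$ if $A\le CA'$ with a constant $C$ that may depend on the problem and on fixed exponents. We write $A\asymp A'$ if both $A\lesssim A'$ and $A'\lesssim A$.

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\ g(x)\le0,\ x\in X=X_C\times X_I \tag{MOP}$$

with $k$ linear objectives, $n$ bounded continuous variables and finitely many bounded integer variables. Each constraint function is an affine combination of the variables and of products $x_ix_j$, $ij\in T$, of continuous variables, where $i=j$ is allowed. After rescaling, every variable that occurs in a product ranges over $[0,1]$. We denote the feasible set by $S\neq\emptyset$ and the nondominated set by $\mathcal N$. We fix a box $B$ with $f(S)\subseteq\operatorname{int}(B)$. The tolerance $\varepsilon$ is always so small that $f(S)+[-\varepsilon,\varepsilon]^k\subseteq\operatorname{int}(B)$.

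For $\theta,\theta'\in[0,1]$ let

$$\phi^+(\theta,\theta'):=\min\{\theta\theta',(1-\theta)(1-\theta')\},\qquad \phi^-(\theta,\theta'):=\min\{\theta(1-\theta'),(1-\theta)\theta'\}.$$

Both functions vanish on the boundary of the square, and we extend them periodically to $\mathbb R^2$. They satisfy

$$\langle\theta\rangle\langle\theta'\rangle\le\phi^\pm(\theta,\theta')\le\min\{\langle\theta\rangle,\langle\theta'\rangle,1/4\}. \tag{1}$$

With $r$ equal intervals per variable, the McCormick underestimator of $x_ix_j$ (cf. [12, Sect. 4]) has the error $\Delta^+_{ij}(x,r)$ and the overestimator has the error $\Delta^-_{ij}(x,r)$, where

$$\Delta^\pm_{ij}(x,r):=r^{-2}\phi^\pm(rx_i,rx_j).$$

These errors are 2-Lipschitz in $x$ with respect to the maximum norm.

**Definition 2.1** The *relaxation of degree* $r\in\mathbb N$ is the set $S^r$ of all $x\in X$ that satisfy the constraints of (MOP) after each product $x_ix_j$ is replaced by $x_ix_j+v_{ij}$, for some $v\in\mathbb R^T$ with $-\Delta^+_{ij}(x,r)\le v_{ij}\le\Delta^-_{ij}(x,r)$.

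The set $S^r$ is compact and contains $S$. Moreover, $S^{r'}\subseteq S^r$ whenever $r$ divides $r'$.

Finite sets $L,U$ with $\mathcal N\subseteq E(L,U):=(L+\mathbb R^k_+)\cap(U-\mathbb R^k_+)$ define an *enclosure*. Its *width* is the maximum of $\min_i(u_i-\ell_i)$ over all $\ell\in L$, $u\in U$ with $\ell\le u$. In [12], $L$ is the local lower bound set $L(Z)$ of a finite set $Z\subseteq\operatorname{int}(B)$ of update points. For $y\in\operatorname{int}(B)$, it satisfies

$$\ell<y\text{ for some }\ell\in L(Z)\iff y\le z\text{ for no }z\in Z. \tag{2}$$

**Definition 2.2** A point $z\in\operatorname{int}(B)$ is *certified by the degree* $r$ if no $x\in S^r$ satisfies $f(x)<z$. It *serves* $y\in\mathcal N$ if $y-\varepsilon e<z$. An *$\varepsilon$-certificate* is a finite set $Z$ of points $z$, each certified by some degree $r(z)$, such that every $y\in\mathcal N$ is served by a point of $Z$.

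In [12, Algorithm 5], each update point of $L$ is either a nondominated point of a relaxation or the corner of a search zone that a relaxation has shown to be empty. It is thus a certified point, and it costs one relaxed problem.

**Lemma 2.3** *Let $Z$ be a finite set of certified points. If $E(L(Z),U)$ is an enclosure of width less than $\varepsilon$, then $Z$ is an $\varepsilon$-certificate. Conversely, if $Z$ is an $\varepsilon$-certificate, then $E(L(Z),Z+\varepsilon e)$ is an enclosure of width at most $\varepsilon$.*

**Proof** Choose $\varepsilon'$ strictly between the width and $\varepsilon$. Let $y\in\mathcal N$ and take $u\in U$ with $y\le u$. No $\ell\in L(Z)$ satisfies $\ell<y-\varepsilon'e$, since otherwise the width would exceed $\varepsilon'$. By (2), some $z\in Z$ satisfies $z\ge y-\varepsilon'e$, and this $z$ serves $y$.

For the converse, $\mathcal N\subseteq L(Z)+\mathbb R^k_+$ holds by [12, Lemma 3.5], and $\mathcal N\subseteq Z+\varepsilon e-\mathbb R^k_+$ holds by definition. By (2), $\ell<z$ is impossible for $\ell\in L(Z)$ and $z\in Z$. This bounds the width by $\varepsilon$. □

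Our lower bounds on certificates hence apply to every run of [12, Algorithm 5] that encloses the exact nondominated set. This includes every run in which no relaxed solution is accepted as feasible on account of the tolerance $\varepsilon_{rel}$.

**Definition 2.4** For $y\in\mathcal N$, the *gap* and the *local degree* are

$$\gamma_r(y):=\max\{t\mid f(x)+te\le y\text{ for some }x\in S^r\},\qquad\rho_\varepsilon(y):=\min\{r\mid\gamma_r(y)<\varepsilon\}.$$

The gap is nonnegative and continuous in $y$. If $\gamma_r(y)\le t\le\varepsilon$, then $y-te$ is certified by $r$. If $\gamma_r(y)\ge\varepsilon$, then no point certified by $r$ serves $y$. Thus $\rho_\varepsilon(y)$ is the least degree with which $y$ can be served.

## 3 Relaxation gaps and signed graphs

Let $\bar x$ be efficient and $\bar y=f(\bar x)$. We fix the integer variables at $\bar x_I$ and write $\xi=(x_C,t)\in\mathbb R^{n+1}$. Then $\bar\xi=(\bar x_C,0)$ solves the Pascoletti–Serafini problem (cf. [17])

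$$\max t\quad\text{s.t.}\quad f(x)+te-\bar y\le0,\ x\in S,\ x_I=\bar x_I. \tag{3}$$

Let $F=(F_a)_{a\in A}$ collect the equality constraints of (3) and the inequality constraints $F_a\le0$ that are active at $\bar\xi$, including variable bounds. Replacing the products as in Definition 2.1 turns $F(\xi)$ into $F(\xi)+Mv$ for a constant matrix $M$.

**Definition 3.1** The solution $\bar x$ is *regular* if $DF(\bar\xi)$ has full row rank. In this case there is a unique multiplier $\lambda$ with $\lambda^\top DF(\bar\xi)=(0,\dots,0,1)$, and $\lambda_a\ge0$ for all inequalities. A regular solution is *sharp* if

(i) $|A|=n+1$,

(ii) $\lambda_a>0$ for all active inequalities, and

(iii) $\bar x$ is the only feasible point with image $\bar y$.

Let $c:=M^\top\lambda$. The *signed graph* $G$ of $\bar x$ has an edge $ij$ with sign $\sigma_{ij}:=\operatorname{sign}c_{ij}$ for each $ij\in T$ with $c_{ij}\ne0$. Its vertex set $V$ consists of the endpoints of these edges.

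Thus $c_{ij}$ is the coefficient of $x_ix_j$ in the Lagrangian, and squares give loops. We assume throughout that $G$ has at least one edge, and we put

$$d:=|V|,\qquad\psi(\theta):=\max_{ij\in G}\phi^{\sigma_{ij}}(\theta_i,\theta_j)\quad\text{for }\theta\in\mathbb R^V.$$

**Lemma 3.2** *Let $\bar x$ be regular.*

1. *There is $c_0>0$ such that $\gamma_r(\bar y)\ge c_0r^{-2}\psi(r\bar x_V)$ for all $r$.*
2. *If $\bar x$ is sharp, then for all large $r$ there is $x^r\in X$ with $\|x^r-\bar x\|_\infty\lesssim r^{-2}$ and $\gamma_r(\bar y)\lesssim r^{-2}\psi(rx^r_V)+r^{-4}$.*

**Proof** (1) Fix an edge $ij$ with sign $\sigma$. Let $v(\tau)$ have the entry $-\sigma\tau$ at $ij$ and zeros elsewhere. By the implicit function theorem, there is a smooth curve $\xi(\tau)$ with $\xi(0)=\bar\xi$ and $F(\xi(\tau))+Mv(\tau)=0$. Multiplying by $\lambda^\top$ and expanding gives $t(\tau)=|c_{ij}|\tau+O(\tau^2)$. Hence there are $\tau_0,K>0$ such that, for $0\le\tau\le\tau_0$, the inactive constraints remain satisfied and

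$$\|x(\tau)-\bar x\|_\infty\le K\tau,\qquad t(\tau)\ge|c_{ij}|\tau/2.$$

Put $\kappa:=\min\{\tau_0,1/(1+2K)\}$ and $\tau:=\kappa\Delta^\sigma_{ij}(\bar x,r)\le\tau_0$. By Lipschitz continuity,

$$\Delta^\sigma_{ij}(x(\tau),r)\ge(1-2K\kappa)\Delta^\sigma_{ij}(\bar x,r)\ge\tau.$$

So $v(\tau)$ is admissible and $x(\tau)\in S^r$. It follows that $\gamma_r(\bar y)\ge\frac12\kappa|c_{ij}|\Delta^\sigma_{ij}(\bar x,r)$. Taking the maximum over the edges proves the claim.

(2) Let $(x^r,t^r,v^r)$ attain $\gamma_r(\bar y)$. Since $\|v^r\|_\infty\le r^{-2}$, every accumulation point $x$ of $(x^r)$ is feasible and satisfies $f(x)\le\bar y$. Efficiency and (iii) give $x=\bar x$. Therefore $x^r_I=\bar x_I$ for large $r$, and $D:=\|\xi^r-\bar\xi\|\to0$.

The vector $b:=F(\xi^r)+Mv^r$ vanishes on the equalities and is nonpositive on the inequalities. Taylor expansion gives

$$DF(\bar\xi)(\xi^r-\bar\xi)=b-Mv^r+O(D^2). \tag{4}$$

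Multiplying by $\lambda^\top$, we obtain

$$0\le t^r=\lambda^\top b-c^\top v^r+O(D^2). \tag{5}$$

By (ii) and (5), $\|b\|\lesssim r^{-2}+D^2$. By (i), the matrix in (4) is invertible, so $D\lesssim r^{-2}+D^2$, and hence $D\lesssim r^{-2}$. Finally, $\lambda^\top b\le0$ and $-c_{ij}v^r_{ij}\le|c_{ij}|\Delta_{ij}^{\sigma_{ij}}(x^r,r)$ for each edge. Inserting this into (5) completes the proof. □

We next describe the region where $\psi$ is small.

**Definition 3.3** A *cover* of $G$ assigns to each $i\in V$ a weight $a_i\in\{0,1,2\}$ and a sign $s_i\in\{+,-\}$ such that every edge $ij$ satisfies

$$a_i=2,\quad\text{or}\quad a_j=2,\quad\text{or}\quad a_i=a_j=1\text{ and }s_is_j=\sigma_{ij}.$$

The *cover number* $\nu$ is the minimum of $\sum_ia_i$ over all covers.

Equivalently, $\nu$ is the vertex cover number of the double cover of $G$. This is the graph on $V\times\{+,-\}$ that joins $(i,s)$ to $(j,-\sigma_{ij}s)$ for each edge $ij$ and each sign $s$. The weight $a_i$ counts the selected copies of $i$. For example:

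- A star without loops has $\nu=2$, whatever its size and signs.
- A triangle has $\nu=3$ if all signs are positive and $\nu=4$ if all are negative.
- A graph consisting of $d$ positive loops has $\nu=d$, and one consisting of $d$ negative loops has $\nu=2d$.

The first part of the next lemma uses threshold rounding, a standard device for the half-integral vertex cover relaxation (cf. [16]).

**Lemma 3.4**

1. *Every $\theta\in\mathbb R^V$ satisfies $\prod_{i\in V}\langle\theta_i\rangle\le(2\psi(\theta))^{\nu/2}$.*
2. *For $0<\eta\le1$, there is a box $Q_\eta\subseteq[0,1]^V$ of volume $\eta^{\nu/2}$ on which $\psi\le\eta$.*

**Proof** (1) We may assume that $\theta\in(0,1)^V$. Then $\eta:=2\psi(\theta)\in(0,1/2]$ by (1). Write $\langle\theta_i\rangle=\eta^{w_i}$ with $w_i>0$. Put $s_i=+$ if $\theta_i\le1/2$, and $s_i=-$ otherwise. For an edge $ij$ we distinguish two cases.

- If $s_is_j=\sigma_{ij}$, then $\phi^{\sigma_{ij}}(\theta_i,\theta_j)=\langle\theta_i\rangle\langle\theta_j\rangle$. Hence $w_i+w_j\ge1$.
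- Otherwise, $\phi^{\sigma_{ij}}(\theta_i,\theta_j)\ge\frac12\min\{\langle\theta_i\rangle,\langle\theta_j\rangle\}$. Hence $\max\{w_i,w_j\}\ge1$.

For $0<t<1/2$ define $a_i(t):=\mathbf 1[w_i\ge t]+\mathbf 1[w_i\ge1-t]$. These weights and the signs $s_i$ form a cover. Indeed, in the second case one endpoint has weight 2. In the first case, either both weights are positive, or one of $w_i,w_j$ is below $t$ and the other exceeds $1-t$. Integrating $\nu\le\sum_ia_i(t)$ over $0<t<1/2$ gives $\nu/2\le\sum_i\min\{w_i,1\}$. Thus $\prod_i\langle\theta_i\rangle=\eta^{\sum_iw_i}\le\eta^{\nu/2}$.

(2) Take a minimum cover. Let the $i$-th side of $Q_\eta$ be $[0,\eta^{a_i/2}]$ if $s_i=+$, and $[1-\eta^{a_i/2},1]$ otherwise. An edge with an endpoint of weight 2 contributes at most $\eta$ to $\psi$ by (1). For any other edge, one of the two products in the definition of $\phi^{\sigma_{ij}}$ has both factors at most $\eta^{1/2}$. □

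## 4 Diophantine approximation and local degrees

**Definition 4.1** A point $x\in\mathbb R^d$ is *generic* if for every $\beta>0$ there is $c_\beta>0$ such that

$$\prod_{i=1}^d\langle rx_i\rangle\ge c_\beta r^{-1-\beta}\qquad\text{and}\qquad\langle q^\top x\rangle\ge c_\beta\Big(\prod_{i=1}^d\max\{1,|q_i|\}\Big)^{-1-\beta} \tag{6}$$

for all $r\in\mathbb N$ and all $q\in\mathbb Z^d\setminus\{0\}$.

In number theory such points are called *not very well multiplicatively approximable*. We use the following known results.

**Theorem 4.2**

1. *(Kleinbock and Margulis [11, Theorem A and Proposition 2.3]) Let $x_1(\zeta),\dots,x_d(\zeta)$ be real analytic functions on a domain which together with $1$ are linearly independent over $\mathbb R$. Then $x(\zeta)$ is generic for Lebesgue almost every $\zeta$.*
2. *(Schmidt [18]) If $x_1,\dots,x_d$ are real algebraic numbers which together with $1$ are linearly independent over $\mathbb Q$, then $x$ is generic.*
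3. *(Khinchin's flatness theorem, cf. [9]) There is $\omega=\omega(d)\ge1$ such that on each convex body in $\mathbb R^{d+1}$ without integer points, some nonzero linear form with integer coefficients varies by at most $\omega$.*

The third statement gives a standard transference principle.

**Lemma 4.3** *Let $x\in\mathbb R^d$ and $R>2\omega$, and let $Q$ be a closed box with side lengths $l_i>0$. Suppose that no integer $r\in[R/2,R]$ satisfies $rx\in Q+\mathbb Z^d$. Then some $q\in\mathbb Z^d\setminus\{0\}$ satisfies $|q_i|\le\omega/l_i$ for all $i$ and $\langle q^\top x\rangle\le2\omega/R$.*

**Proof** The body $\{(r,a)\mid R/2\le r\le R,\ rx-a\in Q\}$ contains no integer point. On it, the form $br-q^\top a=(b-q^\top x)r+q^\top(rx-a)$ varies by $\frac R2|b-q^\top x|+\sum_i|q_i|l_i$. This is at most $\omega$ for some nonzero integer vector $(b,q)$. As $R>2\omega$, we have $q\ne0$. □

We can now determine the local degree. From here on, let

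$$\alpha:=\frac{\nu}{2\nu+2}.$$

**Theorem 4.4** *Let $\bar x$ be a regular efficient solution such that $\bar x_V$ is generic, and let $\beta>0$.*

1. *We have $\gamma_r(\bar y)\gtrsim r^{-2-2/\nu-\beta}$ for all $r$. Hence $\rho_\varepsilon(\bar y)\ge\varepsilon^{-\alpha+o(1)}$ as $\varepsilon\to0$.*
2. *If $\bar x$ is sharp, then for every large $R$ some $r\in[R/2,R]$ satisfies $\gamma_r(\bar y)\lesssim R^{-2-2/\nu+\beta}$. Hence $\rho_\varepsilon(\bar y)=\varepsilon^{-\alpha+o(1)}$.*

**Proof** (1) By Lemmas 3.2(1) and 3.4(1),

$$\gamma_r(\bar y)\gtrsim r^{-2}\Big(\prod_{i\in V}\langle r\bar x_i\rangle\Big)^{2/\nu}.$$

Now apply the first inequality in (6) with $\beta\nu/2$ in place of $\beta$.

(2) Let $0<\beta'<\min\{1,\beta/2\}$ and $\eta:=R^{-2(1-\beta')/\nu}$. The box $Q_\eta$ from Lemma 3.4 has volume $R^{-1+\beta'}$, so all its side lengths lie in $[R^{-1+\beta'},1]$. Let $Q$ be the concentric box with half the side lengths.

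Suppose that no integer $r\in[R/2,R]$ satisfies $r\bar x_V\in Q+\mathbb Z^V$. By Lemma 4.3 there is $q\ne0$ with

$$\prod_i\max\{1,|q_i|\}\le(2\omega)^dR^{1-\beta'},\qquad\langle q^\top\bar x_V\rangle\le2\omega/R.$$

The second inequality in (6), applied with $\beta'$, yields $R^{-1}\gtrsim R^{-(1-\beta'^2)}$. This is false for large $R$, so such an $r$ exists.

The point $x^r$ from Lemma 3.2(2) satisfies $\|rx^r-r\bar x\|_\infty\lesssim1/R$. For large $R$, this distance is below a quarter of each side length of $Q_\eta$. Thus $rx_V^r\in Q_\eta+\mathbb Z^V$ and $\psi(rx_V^r)\le\eta$. Since $\nu\ge1$, we have $\eta\ge R^{-2}$, and therefore

$$\gamma_r(\bar y)\lesssim R^{-2}\eta+R^{-4}\lesssim R^{-2-2/\nu+\beta}.$$

The statements on $\rho_\varepsilon$ follow because $2+2/\nu=1/\alpha$ and $\beta$ is arbitrary. □

The theorem includes the case $k=1$. By Theorem 4.2(2), it applies for instance to a regular optimal solution whose coordinates in $V$ are algebraic and, together with 1, rationally independent. The next example shows that sharpness cannot be dropped from part (2).

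**Example 4.5** For $a,b\in(1/4,3/4)$ consider

$$\min\,(x_3+x_4,\ x_3-x_4)\quad\text{s.t.}\quad x_1-a=x_2-b,\quad2(x_1-a)^2-(x_2-b)^2\le x_3,$$

with $x_1,x_2,x_4\in[0,1]$ and $x_3\in[-1,1]$. The efficient solutions $(a,b,0,x_4)$, $0<x_4<1$, are regular. Their graph has a positive loop at 1 and a negative loop at 2, and $(a,b)$ is generic for almost all parameters.

Given $r$, choose $|\tau|\le1/(4r)$ with $\langle r(b+\tau)\rangle\ge1/4$, and put $x_1=a+\tau$, $x_2=b+\tau$. Then $v_{22}=3/(16r^2)$ is admissible, which permits $x_3=\tau^2-v_{22}\le-1/(8r^2)$. Hence $\gamma_r\ge1/(8r^2)$ for every $r$ at all these solutions.

## 5 General bounds for enclosures

Let $k\ge2$. We pass from single solutions to pieces of the efficient set.

**Definition 5.1** A *patch* is an analytic map $\zeta\mapsto x(\zeta)$ on a bounded open box $P\subseteq\mathbb R^{k-1}$ with the following properties.

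(i) All $x(\zeta)$ are regular efficient solutions with the same signed graph $G$.

(ii) Their images are $y(\zeta)=(\zeta,\varphi(\zeta))$, where $-K\le\partial_i\varphi\le-1/K$ for some $K\ge1$ and all $i$.

(iii) The functions $1$ and $x_i(\zeta)$, $i\in V$, are linearly independent over $\mathbb R$.

The patch is *sharp* if all $x(\zeta)$ are sharp. We denote the normalized Lebesgue measure on $P$ by $\mu$.

Every signed graph without isolated vertices occurs on a sharp patch. To see this, let $V=\{1,\dots,d\}$ and

$$\varphi(\zeta):=\sum_{ij\in G}\sigma_{ij}\zeta_i\zeta_j-K'\sum_i\zeta_i,$$

where $K'$ is so large that all $\partial_i\varphi$ are negative on $[0,1]^d$. We minimize $(x_1,\dots,x_{d+1})$ subject to $\varphi(x_V)\le x_{d+1}$, with $x_{d+1}$ in a large interval. At $x(\zeta)=(\zeta,\varphi(\zeta))$, $\zeta\in(0,1)^d$, problem (3) has $d+2=n+1$ active constraints with independent gradients. Its multipliers are a positive multiple of $(-\nabla\varphi,1,1)$, so the patch is sharp and has the graph $G$.

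**Lemma 5.2** *Let a patch be given and let $P_\varepsilon:=P\cap(P+\varepsilon e)$. For every certified point $z$, the set of $\zeta\in P_\varepsilon$ such that $z$ serves $y(\zeta)$ has diameter $O(\varepsilon)$, uniformly in $z$.*

**Proof** Let $\zeta,\zeta'$ be two such parameters, and let $\hat\zeta\in P_\varepsilon$ be their componentwise maximum. The first $k-1$ coordinates of the attainable point $y(\hat\zeta-\varepsilon e)$ are smaller than those of $z$. Since $z$ is certified,

$$\varphi(\zeta)-\varepsilon<z_k\le\varphi(\hat\zeta-\varepsilon e)\le\varphi(\zeta)-\|\hat\zeta-\zeta\|_1/K+(k-1)K\varepsilon.$$

Hence $\|\hat\zeta-\zeta\|_1\lesssim\varepsilon$. The same holds for $\zeta'$. □

**Theorem 5.3** *Let a patch be given and let $\beta>0$. There is $c>0$ such that the following hold as $\varepsilon\to0$.*

1. *The points certified by degrees below $\varepsilon^{-\alpha+\beta}$ together serve only a portion $o(1)$ of the patch. Every $\varepsilon$-certificate contains at least $c\,\varepsilon^{-(k-1)}$ points of degree at least $\varepsilon^{-\alpha+\beta}$.*
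2. *If the patch is sharp, then $O(\varepsilon^{-(k-1)})$ points, certified by degrees at most $\varepsilon^{-\alpha-\beta}$, serve all of the patch except a portion $o(1)$.*
3. *Let $r_1<r_2<\cdots$ be a fixed sequence in which each member divides the next. For small $\varepsilon$, every $\varepsilon$-certificate with degrees from this sequence contains at least $c\,\varepsilon^{-(k-1)}$ points of degree at least $c\,\varepsilon^{-1/2}$.*

**Proof** By Theorem 4.2(1), $x_V(\zeta)$ is generic for almost every $\zeta$.

(1) Theorem 4.4(1) and dominated convergence give $\mu\{\zeta\mid\rho_\varepsilon(y(\zeta))<\varepsilon^{-\alpha+\beta}\}\to0$. This is the first claim. Since $\mu(P_\varepsilon)\to1$, the points of larger degree in a certificate must serve a subset of $P_\varepsilon$ of measure at least $1/2$. By Lemma 5.2, each of them serves a subset of measure $O(\varepsilon^{k-1})$.

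(2) Divide $P$ into $O(\varepsilon^{-(k-1)})$ cells whose images have diameter less than $\varepsilon/2$. Call $\zeta$ *good* if $\rho_{\varepsilon/2}(y(\zeta))\le\varepsilon^{-\alpha-\beta}$. By Theorem 4.4(2), the measure of the good parameters tends to 1. In each cell that contains a good parameter, pick one such $\zeta$. The point $y(\zeta)-\frac\varepsilon2e$ is certified by the degree $\rho_{\varepsilon/2}(y(\zeta))$ and serves the whole cell.

(3) By Lemma 3.2(1), the relatively closed sets

$$P^m:=\{\zeta\in P\mid\gamma_r(y(\zeta))\ge m^{-1}r^{-2}\psi(rx_V(\zeta))\text{ for all }r\}$$

increase to $P$. Fix $m$ with $\mu(P^m)\ge7/8$, and fix an edge $ij$.

The function $x_i(\zeta)$ is analytic and not constant, so its distribution is absolutely continuous. By the Riemann–Lebesgue lemma and Weyl's criterion, the distribution of $rx_i(\zeta)$ modulo 1 converges to the uniform one. The same holds for $x_j$. For all large $r$, we thus have $\langle rx_i\rangle,\langle rx_j\rangle\ge1/32$ on a set of measure at least $3/4$. By (1), it follows that $\gamma_r\ge c_1r^{-2}$ on a set of measure at least $5/8$, where $c_1:=2^{-10}/m$.

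Let $r$ be the largest member of the sequence with $r\le(c_1/\varepsilon)^{1/2}$. It tends to infinity as $\varepsilon\to0$. On the set just found, every member $r'\le r$ satisfies $\gamma_{r'}\ge\gamma_r\ge\varepsilon$, because $r'$ divides $r$. This set must therefore be served by degrees above $(c_1/\varepsilon)^{1/2}$. We conclude with Lemma 5.2 as in (1). □

One may ask whether another prescribed family of partitions would do better than the equidistant one. Let $\nu_+$ be the cover number of $G$ after all signs have been made positive. We call $G$ *balanced* if there are signs $s_i$ with $s_is_j=\sigma_{ij}$ for all edges, as is the case for every forest. For balanced $G$, multiplying the signs of a cover by the $s_i$ shows that $\nu=\nu_+$.

**Proposition 5.4** *For each $r\in\mathbb N$, let one piecewise McCormick relaxation with at most $r$ arbitrary intervals per variable be given, and denote its gap by $\hat\gamma_r$. Consider a patch on which $\zeta\mapsto x_V(\zeta)$ has rank $d$ at some point. Then for almost every $\zeta$ and every $\beta>0$,*

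$$\hat\gamma_r(y(\zeta))\ge r^{-2-2/\nu_+-\beta}\quad\text{for all large }r.$$

*In particular, if the patch is sharp and $G$ is balanced, equidistant partitions attain the best possible exponent.*

**Proof** Let $\delta_i$ be the distance from $x_i$ to the nearest breakpoint of the $r$-th relaxation, and put $\theta_i:=\min\{1/2,r\delta_i\}$. If $x_V$ is uniformly distributed on $[0,1]^V$, the $\theta_i$ are independent and $\Pr(\theta_i<t)\le2t$. Hence the expectation of $\prod_i\theta_i^{-b}$ is bounded uniformly in $r$ for each $0<b<1$. Given $\beta'>0$, choose $b$ with $b(1+\beta')>1$. Markov's inequality and the Borel–Cantelli lemma show that almost surely $\prod_i\theta_i\ge r^{-1-\beta'}$ for all large $r$. By analyticity, $x_V(\cdot)$ has rank $d$ almost everywhere, so the same holds for almost every $\zeta$.

Both McCormick errors of $x_ix_j$ are at least $\delta_i\delta_j\ge r^{-2}\phi^+(\theta_i,\theta_j)$. The proof of Lemma 3.2(1) uses only that the errors are 2-Lipschitz and at most 1, which holds for every partition. Together with Lemma 3.4(1) for the all-positive graph, it gives $\hat\gamma_r\gtrsim r^{-2}(\prod_i\theta_i)^{2/\nu_+}$. Letting $\beta'$ run through a null sequence proves the bound. The last claim follows from Theorem 4.4(2). □

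## 6 Application to spherical nondominated sets

Theorem 5.3 leaves an exceptional portion of the patch, and this portion could dominate the total cost. We settle the question for the test problem of [12, Example 3.14] with a single sphere,

$$\min x\quad\text{s.t.}\quad x_1^2+\dots+x_k^2=1,\ x\in[0,1]^k,\qquad k\ge2. \tag{Sphere}$$

Its nondominated set $\Sigma$ is the whole feasible set. Near every point with positive coordinates it is a sharp patch whose graph consists of $k$ negative loops, so $\nu=2k$. In this section, $\mu$ is the normalized surface measure on $\Sigma$, and $\Sigma':=\{y\in\Sigma\mid y\ge e/(2\sqrt k)\}$.

For $p>0$, let $C_p(\varepsilon)$ be the minimum of $\sum_{z\in Z}r(z)^p$ over all $\varepsilon$-certificates $Z$. Thus $C_1$ counts the intervals per variable, and $C_k$ the grid cells, summed over all relaxed problems.

**Lemma 6.1** *For all $r\in\mathbb N$,*

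$$\gamma_r(y)\le\frac{2k\langle ry\rangle}{r^2}\quad\text{on }\Sigma,\qquad\gamma_r(y)\ge\frac{\langle ry\rangle}{4k^2r^2}\quad\text{on }\Sigma'.$$

**Proof** Let $s(a):=a^2+r^{-2}\phi^-(ra,ra)$ be the piecewise linear interpolant of $a^2$. Its slope at $a\in[0,1]$ lies between $a$ and $2$. The quantity $D:=\sum_is(y_i)-1$ satisfies

$$\frac{\langle ry\rangle}{2r^2}\le D\le\frac{k\langle ry\rangle}{r^2}.$$

Let $x\in S^r$ and $t\ge0$ satisfy $x+te\le y$. Then $t\le y_i$ for all $i$, and

$$1\le\sum_is(x_i)\le\sum_is(y_i-t)\le1+D-\frac t2\sum_iy_i\le1+D-\frac t2.$$

Hence $t\le2D$, which is the first bound.

For $y\in\Sigma'$ put $t:=D/(2k^2)$ and $x:=y-te\in[0,1]^k$. Then $\sum_ix_i^2\le1\le1+D-2kt\le\sum_is(x_i)$. So $x\in S^r$, and the second bound follows. □

**Lemma 6.2** *For small $\varepsilon$,*

$$\varepsilon^{-(k-1)}\int_{\Sigma'}\rho_\varepsilon^p\,d\mu\ \lesssim\ C_p(\varepsilon)\ \lesssim\ \varepsilon^{-(k-1)}\int_\Sigma\rho_{\varepsilon/2}^p\,d\mu.$$

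**Proof** Let $\varepsilon<1/(4\sqrt k)$, and let a certified point $z$ serve $y\in\Sigma'$. Write $z=y-\varepsilon e+w$ with $w>0$. Then $z>0$, and $\|z\|_2\le1$, since otherwise $z/\|z\|_2<z$ would be feasible. Consequently,

$$1\ge\|z\|_2^2\ge1-2\sqrt k\,\varepsilon+\|w\|_1/(2\sqrt k),$$

so $\|y-z\|\lesssim\varepsilon$. Each $z$ thus serves a subset of $\Sigma'$ of measure $O(\varepsilon^{k-1})$, on which $\rho_\varepsilon\le r(z)$. This gives the lower bound.

For the upper bound, divide $\Sigma$ into cells of diameter less than $\varepsilon/2$ and measure $\gtrsim\varepsilon^{k-1}$, for example the Voronoi cells of a maximal $\varepsilon/8$-separated subset. In each cell, choose $y$ with minimal $\rho_{\varepsilon/2}(y)$ and use the point $y-\frac\varepsilon2e$. □

For $H,\delta>0$, let $W(H,\delta)$ be the set of $y\in\Sigma$ such that $\langle q^\top y\rangle\le\delta$ for some $q\in\mathbb Z^k$ with $0<\|q\|_\infty\le H$.

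**Lemma 6.3** *We have $\mu(W(H,\delta))\lesssim H^k\delta$ for $k\ge3$, and $\mu(W(H,\delta))\lesssim H^2\delta+\sqrt{H\delta}$ for $k=2$.*

**Proof** We may assume that $H\ge1$ and $\delta\le1/4$, and we may work on the whole sphere. Write $|q|:=\|q\|_2$, and let $m(q,b)$ be the measure of $\{y\mid|q^\top y-b|\le\delta\}$. Only integers $b$ with $|b|\le|q|+1$ contribute.

For $k\ge3$, the variable $q^\top y/|q|$ has a bounded density. Hence $m(q,b)\lesssim\delta/|q|$, and summing over $b$ and $q$ proves the claim.

For $k=2$, the density of $q^\top y$ at $a$ is at most $(|q|(|q|-|a|))^{-1/2}$ for $|a|<|q|$. Therefore $m(q,b)\lesssim\sqrt{\delta/|q|}$ in all cases. If $D_b:=\big||q|-|b|\big|$ is positive, we also have

$$m(q,b)\lesssim\delta/\sqrt{|q|D_b}.$$

This follows from the density bound if $D_b\ge2\delta$, and from the preceding estimate otherwise. For fixed $q$, the terms with $D_b\ge1/2$ sum to $O(\delta)$. At most two integers $b$ have $0<D_b<1/2$. For them, $|q|^2-b^2$ is a nonzero integer, so $|q|D_b\ge1/3$ and again $m(q,b)\lesssim\delta$. In total, the pairs with $D_b>0$ contribute $O(H^2\delta)$.

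It remains to consider the pairs with $|q|=|b|$. Dividing $(q,b)$ by the greatest common divisor of the entries of $q$ only enlarges the corresponding set, so we may assume that $q$ is primitive. By Euclid's parametrization of Pythagorean triples, there are $O(H')$ primitive vectors of integer length at most $H'$. Summing $\sqrt{\delta/|q|}$ over dyadic ranges of $|q|$ gives $O(\sqrt{H\delta})$. □

**Theorem 6.4** *For (Sphere), let*

$$R_0:=\varepsilon^{-k/(2k+1)},\qquad R_1:=\varepsilon^{-1/2},\qquad p^*:=\begin{cases}5/2,&k=2,\\2k+1,&k\ge3.\end{cases}$$

*Then, as $\varepsilon\to0$,*

$$C_p(\varepsilon)\asymp\begin{cases}\varepsilon^{-(k-1)}R_0^{\,p},&0<p<p^*,\\[2pt]\varepsilon^{-(k-1)}R_0^{\,p^*}R_1^{\,p-p^*},&p>p^*.\end{cases}$$

*Every $\varepsilon$-certificate contains a point of degree $\gtrsim R_1$. If only powers of two are allowed as degrees, the least cost is $\asymp\varepsilon^{-(k-1)}R_1^{\,p}$ for every $p>0$.*

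**Proof** By Lemma 6.2, it suffices to estimate the moments of $\rho_\varepsilon$.

*Upper bounds.* Lemma 6.1 gives $\gamma_r\le k/r^2$, so $\rho_\varepsilon\le CR_1$ on $\Sigma$ for a constant $C$. Let $R_0\le R\le CR_1$ and $\eta:=\varepsilon R^2/(16k)$. If $\langle ry\rangle\le\eta$ for some integer $r\in[R/2,R]$, then $\gamma_r(y)\le\varepsilon/2$. Lemma 4.3 with $Q=[-\eta,\eta]^k$ therefore shows that

$$\{y\mid\rho_\varepsilon(y)>R\}\subseteq W\big(\omega/(2\eta),\,2\omega/R\big).$$

We apply Lemma 6.3. Its first term is of order $\varepsilon^{-k}R^{-2k-1}=(R_0/R)^{2k+1}$. For $k=2$, its second term is of order

$$\varepsilon^{-1/2}R^{-3/2}=(R_0/R)^{5/2}\,R/R_1\lesssim(R_0/R)^{5/2}.$$

In both cases we get $\mu\{\rho_\varepsilon>R\}\lesssim(R_0/R)^{p^*}$. Hence

$$\int_\Sigma\rho_\varepsilon^p\,d\mu\lesssim R_0^p+\int_{R_0}^{CR_1}R^{p-1}(R_0/R)^{p^*}\,dR,$$

which yields both upper bounds.

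*An obstruction.* Let $a>0$, $y\in\Sigma'$ and $q\in\mathbb Z^k$ satisfy

$$a/R\le\langle q^\top y\rangle\le1/(2R). \tag{7}$$

For every integer $1\le r\le R$ we then have

$$\|q\|_1\langle ry\rangle\ge\langle rq^\top y\rangle=r\langle q^\top y\rangle\ge ar/R.$$

By Lemma 6.1, condition (7) therefore implies

$$\rho_\varepsilon(y)>R\quad\text{whenever}\quad\varepsilon\le\frac{a}{4k^2\|q\|_1R^2}. \tag{8}$$

*Lower bound for $p<p^*$.* Let $R\ge1$ and $H:=(2R)^{1/k}$. By Dirichlet's theorem for linear forms, each $y$ has some $q\in\mathbb Z^k$ with $0<\|q\|_\infty\le H$ and $\langle q^\top y\rangle\le H^{-k}=1/(2R)$. By Lemma 6.3, there is a constant $a>0$, independent of $R$, with $\mu(W(H,a/R))\le\mu(\Sigma')/2$. So (7) holds with $\|q\|_1\le kH$ on at least half of $\Sigma'$. The condition in (8) is then met by $R=cR_0$ for a small constant $c>0$. It follows that $\int_{\Sigma'}\rho_\varepsilon^p\,d\mu\gtrsim R_0^p$.

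*Lower bound for $p>p^*$.* We take $a=1/4$, a fixed vector $q$, and $R=cR_1$ with $c$ so small that the condition in (8) holds.

- For $k\ge3$, take $q=(1,-1,0,\dots,0)$. The hyperplane $q^\top y=0$ meets the sphere transversally at the relative interior point $e/\sqrt k$ of $\Sigma'$. So (7) holds on a subset of $\Sigma'$ of measure $\gtrsim1/R\asymp\varepsilon^{1/2}$.
- For $k=2$, take $q=(3,4)$. Then $5-q^\top y=5(1-\cos\vartheta)$, where $\vartheta$ is the angle between $y$ and the relative interior point $(3/5,4/5)$ of $\Sigma'$. So (7) holds on a subset of $\Sigma'$ of measure $\gtrsim R^{-1/2}\asymp\varepsilon^{1/4}$.

In both cases the measure is $\gtrsim(R_0/R_1)^{p^*}$, and $\rho_\varepsilon>cR_1$ on this set. This proves the second lower bound and the claim on the largest degree.

*Powers of two.* The lower bound is Theorem 5.3(3), applied to a patch in $\Sigma$. For the upper bound, we use the cells from Lemma 6.2 together with the least power of two $r$ satisfying $k/r^2<\varepsilon/2$. □

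**Remark 6.5** For $p=p^*$, the proof gives the lower bound $\varepsilon^{-(k-1)}R_0^{p^*}$ and an upper bound that is larger by a factor $\log(1/\varepsilon)$. We leave this gap open.

## 7 Conclusion

We have determined how far the choice of the relaxation degree in the image space can be pushed for equidistant piecewise McCormick relaxations. On a sharp patch, the optimal degree is $\varepsilon^{-\nu/(2\nu+2)+o(1)}$ at almost every point, and the lower bound holds on every patch. A fixed nested sequence of degrees cannot improve on the order $\varepsilon^{-1/2}$. For the sphere, free degrees reduce the total number of intervals by a factor of exact order $\varepsilon^{-1/(4k+2)}$, although the largest degree remains of order $\varepsilon^{-1/2}$.

Two questions remain open. The first is the exact exponent at regular solutions that are not sharp, where Example 4.5 shows that the signed graph alone does not decide it. The second is whether the optimal exponent is compatible with the rule of [12] that a search zone may only refine the relaxation of its parent. Our upper bounds do not respect this rule.
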